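# The Three-Way Tradeoff Between Privacy, Welfare, and Fairness in Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private (DP) facility location mechanism loses social welfare relative to the non-private optimum, and it may place much of that loss on one person. Fish, Gonczarowski, Tang, and Vadhan (2026) measure this unfairness by the largest individual loss. For one facility on a line and single-peaked data, they show that a private mechanism can be optimal or nearly optimal for welfare and fairness at once.

We show that with several facilities the three objectives conflict, even on the same families of data, and we determine the tradeoff up to constant factors. Take $k$ facilities and a large number $n$ of agents on an interval of length $m$. Privacy alone costs $O(m\log^2 n/\epsilon)$ in welfare. Also keeping every individual loss below $r$ costs $\Theta(nm^2/(k^2r))$, for all $r$ between order $m/k$ and order $m$. We prove the corresponding tight bound in every fixed dimension, and bounds in terms of covering numbers in every compact metric space. We then identify the exact asymptotic price of fairness for each population: it is the cost of covering every site used by some optimal placement. One mechanism attains this price for all populations.

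## 1 Introduction

In the *facility location* problem, a planner places public facilities to minimize the total distance that users travel. When the users' locations are sensitive, the planner may be required to satisfy differential privacy [2]. This lowers welfare, and the planner must decide who bears the loss.

For example, suppose $k$ clinics are to be built along a road. There are $k-1$ towns on its western half, and one person lives somewhere on its eastern half. The optimum gives a clinic to each town and one to her. A private mechanism cannot tell where she lives. It can leave her far from a clinic, or it can take clinics away from the towns and spread them across the east. The first choice concentrates the loss on her, and the second makes the total loss large.

Fish, Gonczarowski, Tang, and Vadhan [1] study such choices through two losses, both measured against the non-private optimum.

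- $\mathrm{SWDIFF}$ is the total increase in the agents' distances.
- $\mathrm{FAIR}$ is the largest increase in any one agent's distance.

They treat one facility on an interval, and two natural families of single-peaked datasets, $\mathcal{CTM}$ and $\mathcal{SPM}_\lambda$. There they find that welfare and fairness each trade off against privacy, but essentially not against each other. They ask what happens in more general facility location settings.

The example above is far from single-peaked, so one might expect natural data to remove the conflict again. It does not. We offer the following contributions, summarized in Table 1.

1. **A three-way tradeoff on natural data:** On $\mathcal{CTM}$ and $\mathcal{SPM}_\lambda$, for large $k$ and $n$, the Pareto frontier of private mechanisms is
$$\mathrm{FAIR}\times\mathrm{SWDIFF}=\Theta(nm^2/k^2).$$
A welfare-optimal private mechanism therefore has $\mathrm{FAIR}=\Omega(m)$, the worst possible order. A fairness-optimal one has $\mathrm{SWDIFF}=\Omega(nm/k)$, the order achieved by ignoring the data.
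2. **The frontier in every dimension and metric space:** We determine the frontier in each fixed dimension, where it is again the same for natural and arbitrary data. In general spaces we bound it from both sides by covering numbers. These lower bounds also hold under approximate DP.
3. **A tradeoff for sampled data:** A polynomial separation remains when the agents are drawn independently from a known single-peaked distribution.
4. **The exact price for each population:** We find the limiting per-capita cost of fairness for any population, with its constant, and one mechanism that attains it. The formula explains why a single facility shows no tradeoff.

| Space | Datasets | Lower bound | Upper bound |
|---|---|---|---|
| Interval | $\mathcal{CTM}$, $\mathcal{SPM}_\lambda$, or all | $\Omega\big(\frac{nm^2}{k^2r}\big)$ | $L(\infty)+O\big(\frac{nm^2}{k^2r}\big)$ |
| Ball in $\mathbb R^d$ | Radially single-peaked, or all | $\Omega\big(\frac{nm^{d+1}}{k^{1+1/d}r^d}\big)$ | $L(\infty)+O\big(\frac{nm^{d+1}}{k^{1+1/d}r^d}\big)$ |
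| Compact | All | $\frac{nN(4r)R(2k)}{20k}$ | $L(\infty)+\frac{4nN(r)R(\lfloor k/2\rfloor)}{k}$ |
| Compact | Near a population $\mu$ | $(\Pi(\mu,r)-o(1))n$ | $(\Pi(\mu,r')+o(1))n$ for $r'<r$ |

*Table 1: Welfare loss of private mechanisms with $\mathrm{FAIR}\le r$. Here $L(\infty)$ is the loss under privacy alone, $N$ and $R$ are the covering number and covering radius, and $\Pi$ is given in Definition 3.4. Section 3 states the parameter ranges.*

### 1.1 Related Work

**DP Facility Location.** Gupta et al. [3] gave upper and lower bounds for private metric $k$-median. Later work improved the approximation ratios [4] and built private synthetic data that preserve all such objectives [5, 6]. These results concern total cost. Gupta et al. also observed that an explicit private solution to a covering problem must provide for demand that is absent. Our lower bounds combine that idea with the neighboring-datasets argument of [1]. To our knowledge, $\mathrm{FAIR}$ has not been studied for more than one facility.

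**Fairness under DP.** Pujol et al. [7] and Tran et al. [8] study unequal effects of private data releases on allocations. Cummings et al. [9] and Sanyal, Hu, and Yang [10] prove conflicts among privacy, accuracy, and group fairness in classification. The latter build on Feldman's analysis of rare subpopulations [11], and our examples with one isolated agent are in the same spirit. Our main lower bounds have a different cause. They come from ties between optimal placements, and every facility in those placements serves many agents.

**Fair Clustering and Quantization.** The $k$-median and $k$-center objectives can conflict without privacy [12], and individual radius guarantees have also been studied in that setting [13]. For our two losses, the non-private optimum scores zero on both. Our estimates for adding and deleting a facility follow standard arguments from quantization theory [14, 15].

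## 2 Model and Preliminaries

### 2.1 Facility Location Framework

Let $(V,\rho)$ be a compact metric space of diameter $m$. A *dataset* $D$ is a multiset of $n$ locations $x_1,\dots,x_n\in V$, with empirical distribution $\mu_D$. We write $B+z$ for the dataset $B$ with one more agent at $z$.

A *placement* is a tuple $S\in V^k$, up to reordering. Entries may repeat. Put $\rho(x,S)=\min_{y\in S}\rho(x,y)$ and $\mathrm{cost}(D,S)=\sum_i\rho(x_i,S)$. We say that $S$ *$r$-covers* a set $Z$ if $\rho(z,S)\le r$ for all $z\in Z$. Let $\mathcal T(D)$ be a placement of minimum cost, chosen by any fixed rule.

Let $N(r)$ be the least number of points that $r$-cover $V$. Let $R(t)$ be the least $r$ for which $t$ points suffice. For a Euclidean ball of radius $\sigma$ in $\mathbb R^d$, we have $R(t)=\Theta(\sigma t^{-1/d})$, and $N(r)=\Theta((\sigma/r)^d)$ for $r\le\sigma$. Implied constants depend only on $d$.

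### 2.2 Differential Privacy

Two datasets are *neighbors* if they differ in one agent's location. A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-DP* if
$$\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$$
for all neighbors $D,D'$ and all events $E$. It is *$\epsilon$-DP* if this holds with $\delta=0$. Throughout, we fix $0<\epsilon\le1$ and $0\le\delta\le1/10$. For neighbors, this gives
$$\Pr[\mathcal M(D')\in E]\le\tfrac1{20}\quad\Longrightarrow\quad\Pr[\mathcal M(D)\in E]\le\tfrac14.\tag{1}$$

### 2.3 Metrics for fairness and social welfare

**Definition 2.1 (Losses [1]).**
$$\mathrm{SWDIFF}(D,S)=\mathrm{cost}(D,S)-\mathrm{cost}(D,\mathcal T(D)),$$
$$\mathrm{FAIR}(D,S)=\max_i\big[\rho(x_i,S)-\rho(x_i,\mathcal T(D))\big].$$

**Definition 2.2 (Frontier).** A mechanism is *$r$-fair* on a family $\mathcal F$ if $\Pr[\mathrm{FAIR}(D,\mathcal M(D))>r]\le1/20$ for every $D\in\mathcal F$. Define
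$$L_{\mathcal F}(r)=\inf_{\mathcal M}\ \sup_{D\in\mathcal F}\ \mathbb E\,\mathrm{SWDIFF}(D,\mathcal M(D)),$$
where $\mathcal M$ ranges over DP mechanisms that are $r$-fair on $\mathcal F$. The value is $\infty$ if there are none.

Thus $L_{\mathcal F}(\infty)$ is the cost of privacy alone, and $L_{\mathcal F}(r)\ge L_{\mathcal F}(\infty)$.

For a distribution $\mu$ on $V$, put $c_\mu(S)=\int\rho(x,S)\,d\mu(x)$ and $\mathrm{exc}_\mu(S)=c_\mu(S)-\min_{S'\in V^k}c_\mu(S')$. Then $\mathrm{SWDIFF}(D,S)=n\,\mathrm{exc}_{\mu_D}(S)$. Since $\rho(\cdot,S)$ is 1-Lipschitz,
$$|\mathrm{exc}_\mu(S)-\mathrm{exc}_\nu(S)|\le2W_1(\mu,\nu),\tag{2}$$
where $W_1$ is the Wasserstein distance. Together with compactness of $V^k$, this gives the following.

**Fact 2.3.** For every $\mu$ and $\gamma>0$, if $W_1(\nu,\mu)$ and $\mathrm{exc}_\nu(S)$ are small enough, then $S$ is within $\gamma$, entry by entry, of an optimal placement for $\mu$.

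Two known bounds on the cost of privacy alone will serve for comparison. On a Euclidean ball, $L_{\mathcal F}(\infty)=O(mk\log n/\epsilon)$ [3, Theorem 4.1 and Section 4.2]. On an interval, for $\epsilon n\ge2$, there are $\epsilon$-DP synthetic data with expected $W_1$ error $O(m\log^2(\epsilon n)/(\epsilon n))$ [6, Theorem 1.1]. By (2), optimizing on those data gives $L_{\mathcal F}(\infty)=O(m\log^2(\epsilon n)/\epsilon)$.

### 2.4 Natural families

On $V=[-m/2,m/2]$ we take $n$ odd and use the two families of [1].

- $D\in\mathcal{CTM}$ if the gaps between consecutive agents weakly shrink as one approaches the median from either side.
- $D\in\mathcal{SPM}_\lambda$ if its distribution function is uniformly within $\lambda$ of that of a density that is single-peaked at its own median.

On the ball of diameter $m$ centered at the origin of $\mathbb R^d$, we use the following analogue.

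- $D\in\mathcal{RAD}_\lambda$ if $W_1(\mu_D,P)\le\lambda m$ for some $P$ whose density is a nonincreasing function of $\|x\|$.

## 3 Overview of results and proofs

Our main result determines the frontier in Euclidean space.

**Theorem 3.1 (The frontier).** For each $d\ge1$ there are $c,C>0$ such that the following holds. Let $V$ be a ball of diameter $m$ in $\mathbb R^d$, let $k\ge C$, and let $n\ge Ck^{d+1}$. Let $\mathcal F$ be any of these families:

- all datasets;
- $\mathcal{CTM}$, or $\mathcal{SPM}_\lambda$ with $\lambda\ge1/n$, if $d=1$;
- $\mathcal{RAD}_\lambda$ with $\lambda\ge Cn^{-1/d}$, if $d\ge2$.

Then $L_{\mathcal F}(r)=\infty$ for $r\le cmk^{-1/d}$. For $Cmk^{-1/d}\le r\le cm$,
$$L_{\mathcal F}(r)=\Theta\left(L_{\mathcal F}(\infty)+\frac{nm}{k^{1+1/d}}\Big(\frac mr\Big)^d\right).$$

The first term is at most logarithmic in $n$. The second is linear in $n$ and does not depend on $\epsilon$ or $\delta$.

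*Proof sketch (see Sections 5.1, 6.1, and 6.2 for the full proof).* For the upper bound, run any private mechanism and move $N(r)$ randomly chosen facilities onto an $r$-cover of $V$.

For the lower bound on the line, we build a dense city next to a sparse countryside. We tune the densities so that giving the countryside $j$ facilities is exactly as good as giving it $j+1$. The two rural grids are out of phase, and moving one agent switches the optimum between them. A fair private mechanism must cover both grids, which takes $\Omega(j)$ facilities from the city. In higher dimensions, rotational symmetry supplies the ties. ∎

Over all datasets, no Euclidean structure is needed.

**Theorem 3.2 (General metric spaces).** Let $V$ be compact and $n\ge k$. If $N(r)\le k/2$ and $N(4r)\ge8$, then for the family $\mathcal F$ of all datasets,
$$\frac{nN(4r)R(2k)}{20k}\ \le\ L_{\mathcal F}(r)\ \le\ L_{\mathcal F}(\infty)+\frac{4nN(r)R(\lfloor k/2\rfloor)}{k}.$$

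As in [1], these bounds are for the worst dataset in a family. A tradeoff also holds on average.

**Theorem 3.3 (Sampled data).** Let $V$ be a ball of diameter $m$ in $\mathbb R^d$. Let $k\ge2$ and $n\ge Ck$, where $C$ depends only on $d$. There is a distribution $P$ with radially nonincreasing density such that the following holds for $D\sim P^n$ and every $r\le m/32$. If a DP mechanism has $\Pr[\mathrm{FAIR}>r]\le1/240$, then
$$\mathbb E\,\mathrm{SWDIFF}=\Omega\left(m\Big(\frac mr\Big)^d\min\Big\{1,\frac n{k^{1+1/d}}\Big\}\right).$$
The probability and expectation are over both $D$ and the mechanism.

For instance, on the line with $n=k^2$ and $r=m/k$, the loss is $\Omega(m\sqrt n)$. Without fairness it is $O(m\log^2n/\epsilon)$.

### 3.1 The exact price for each population

**Definition 3.4 (Contested sites and their price).** For a distribution $\mu$, let $Z(\mu)$ be the set of points that belong to at least one optimal placement. Define
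$$\Pi(\mu,r)=\min\{\mathrm{exc}_\mu(S): S\text{ $r$-covers }Z(\mu)\},$$
with $\min\emptyset=\infty$.

We now fix $V$, $k$, and $\epsilon$, and let $n\to\infty$. Write $D_n\to\mu$ if $D_n$ has $n$ agents and $W_1(\mu_{D_n},\mu)\to0$. The error in representing a population by a dataset is measured by
$$e_n=\max_{t\le n}\ \sup_\mu\ \min_{D\in V^t}\ t\,W_1(\mu_D,\mu).$$
Rounding to an $\eta$-cover gives $e_n\le\eta n+mN(\eta)$ for every $\eta>0$, so $e_n=o(n)$. Fix failure probabilities $\beta_n$ with
$$1+e_n=o(\ln(1/\beta_n))\qquad\text{and}\qquad\ln(1/\beta_n)=o(n).$$
On an interval, quantiles give $e_n\le m$, so $\beta_n=1/n$ qualifies.

**Theorem 3.5 (Exact price of fairness).** Let $V$ be compact and $r>0$.

(a) There are $\epsilon$-DP mechanisms $\mathcal M_n$ with the following property. Take any $\mu$, any $r'<r$ with $\Pi(\mu,r')<\infty$, and any $D_n\to\mu$. For all large $n$, with probability at least $1-\beta_n$,
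$$\mathrm{FAIR}\le r\qquad\text{and}\qquad\mathrm{SWDIFF}\le(\Pi(\mu,r')+o(1))\,n.$$

(b) Fix $\mu$. Suppose $\epsilon$-DP mechanisms $\mathcal M_n$ satisfy $\Pr[\mathrm{FAIR}>r]\le\beta_n$ for all large $n$ along every sequence $D_n\to\mu$. Then $\Pi(\mu,r)<\infty$, and along some such sequence,
$$\mathbb E\,\mathrm{SWDIFF}\ge(\Pi(\mu,r)-o(1))\,n.$$

Since $\Pi(\mu,\cdot)$ is monotone, the bounds agree at all but countably many $r$. The mechanisms in (a) do not depend on $\mu$, while those in (b) may. Section 7 gives the proof.

## 4 Fairness as a covering condition

For one facility on a line, $\mathrm{FAIR}$ equals the distance to the optimum [1]. With several facilities, two inequalities replace that identity.

**Lemma 4.1.** If $S$ $r$-covers $\mathcal T(D)$, then $\mathrm{FAIR}(D,S)\le r$. If an agent is located at $z\in\mathcal T(D)$, then $\mathrm{FAIR}(D,S)\ge\rho(z,S)$.

*Proof.* If $y\in\mathcal T(D)$ is nearest to $x$, then $\rho(x,S)\le\rho(x,y)+\rho(y,S)$. This proves the first claim. The agent at $z$ loses exactly $\rho(z,S)$, which proves the second. ∎

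Privacy extends the second inequality to all contested sites. Write $Z(B)$ for $Z(\mu_B)$.

**Lemma 4.2.** Let $B$ have $n-1$ agents. Let $\mathcal M$ be DP and $r$-fair on $\{B+z:z\in Z(B)\}$. Then for all $z_0,z\in Z(B)$,
$$\Pr[\rho(z,\mathcal M(B+z_0))\le r]\ge3/4.$$

*Proof.* We have $\mathrm{cost}(B+z,S)=\mathrm{cost}(B,S)+\rho(z,S)$. Since $z\in Z(B)$, some placement minimizes both terms. Every optimal placement for $B+z$ therefore contains $z$. By Lemma 4.1, $\Pr[\rho(z,\mathcal M(B+z))>r]\le1/20$. Now apply (1). ∎

## 5 The frontier over general datasets

### 5.1 Mechanism construction and upper bound

Facilities can be freed cheaply without looking at the data.

**Lemma 5.1 (Random thinning).** Let $S\in V^k$ and $1\le j\le k/2$. One can delete $j$ random entries of $S$, using a distribution that depends only on $S$, so that the remainder $S^-$ satisfies
$$\mathbb E\,\rho(x,S^-)\le\rho(x,S)+\frac{4j}{k}R(\lfloor k/2\rfloor)\qquad\text{for all }x\in V.$$

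*Proof.* Partition $V$ into at most $\lfloor k/2\rfloor$ cells of diameter at most $2R(\lfloor k/2\rfloor)$. Protect one entry in each cell that meets $S$. At least $k/2$ entries are unprotected. Delete a uniformly random set of $j$ of them. The entry nearest to $x$ is deleted with probability at most $2j/k$. In that case $x$ can use the protected entry of the same cell. ∎

Taking $j=1$ and averaging over $x$ gives the following.

**Corollary 5.2.** Suppose a distribution $\mu$ and $k\ge2$ facilities lie in a Euclidean ball of radius $\sigma$. Then some facility can be deleted while increasing $c_\mu$ by $O(\sigma k^{-1-1/d})$.

**Proposition 5.3.** If $N(r)\le k/2$, then for every family $\mathcal F$,
$$L_{\mathcal F}(r)\le L_{\mathcal F}(\infty)+4nN(r)R(\lfloor k/2\rfloor)/k.$$

*Proof.* Run any DP mechanism. Thin its output with $j=N(r)$, and add a fixed $r$-cover of $V$ of that size. This is post-processing, so privacy is preserved. Every agent is now within $r$ of a facility, so $\mathrm{FAIR}\le r$ always. Summing Lemma 5.1 over the agents bounds the added cost. ∎

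This proves the upper bounds in Theorems 3.1 and 3.2.

### 5.2 Information-theoretic lower bound

*Proof of the lower bound in Theorem 3.2.* Write $N=N(4r)$ and $R=R(2k)$. Then $R\le r$, and we may assume $R>0$.

Repeatedly choosing a farthest point gives a set $X$ of $2k$ points at pairwise distances at least $R$. A maximal set with pairwise distances greater than $4r$ has at least $N$ points. Take two disjoint subsets of it, each of size $\lfloor N/2\rfloor$. No point of $X$ is within $2r$ of both subsets. So for one of them, call it $Y$, at least $k$ points of $X$ are farther than $2r$ from $Y$. Call $k-1$ of these points *towns*.

Let $B$ divide $n-1$ agents among the towns, with at least $\lfloor(n-1)/(k-1)\rfloor\ge n/(2k)$ at each. One facility is spare, so $Z(B)=V$. Run an $r$-fair DP mechanism on any $D=B+z_0$. The optimal cost of $D$ is zero.

Let $a$ be the number of output facilities within $r$ of $Y$. No facility is within $r$ of two points of $Y$, so Lemma 4.2 gives $\mathbb Ea\ge\frac34\lfloor N/2\rfloor$. These $a$ facilities are farther than $r$ from every town. The open balls of radius $R/2$ around the towns are disjoint, so at least $a-1$ of them contain no facility. Since $N\ge8$,
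$$\mathbb E\,\mathrm{SWDIFF}\ge\Big(\frac34\Big\lfloor\frac N2\Big\rfloor-1\Big)\frac n{2k}\cdot\frac R2\ge\frac{nNR}{20k}.\qquad∎$$

## 6 The frontier over restricted datasets

### 6.1 Lower bounds over $\mathcal{CTM}$ and $\mathcal{SPM}_\lambda$

**Theorem 6.1.** Let $V=[-m/2,m/2]$, let $k\ge2$, and let $n\ge4k^2$ be odd. Suppose $\mathcal M$ is DP and $r$-fair on $\mathcal F=\mathcal{CTM}\cap\mathcal{SPM}_{1/n}$. Then $r>m/(8k)$. If also $r\le m/104$, then for some $D\in\mathcal F$, with probability at least $0.7$,
$$\mathrm{SWDIFF}(D,\mathcal M(D))\ge\frac{nm^2}{30000\,k^2r}.$$

The first claim already separates two facilities from one. For $k=1$, fairness $O(m/(n\epsilon))$ is achievable on $\mathcal{CTM}$ [1].

We first build a dataset with an exact tie. Fix integers $j,b\ge0$ with $j+b=k-2$. Let $t$ be the largest odd integer at most $n/(4k^2)$, so that $t\ge n/(12k^2)$. Put
$$H=(2j+1)(2j+3)t,\qquad G=(2b+1)(2b+3)t,\qquad u=\frac{mt}{Ht+1},\qquad v=\frac{mt}{Gt+1}.$$

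**Definition 6.2 (The tied dataset).** The dataset $D^*$ has one agent at each of $u,2u,\dots,\frac{H-1}2u$, one at each of $-v,-2v,\dots,-\frac{G-1}2v$, and all remaining agents at $0$.

All these points are interior to $V$. Since $H+G<4tk^2\le n$, a strict majority of the agents are at $0$. Hence $D^*\in\mathcal{CTM}$. Set
$$\theta=tu\ge\frac m{4(j+1)^2},\qquad\theta'=tv\ge\frac m{4(b+1)^2},$$
and define two placements:
$$T^0=\{0\}\cup\{i(2j+3)\theta:1\le i\le j\}\cup\{-i(2b+1)\theta':1\le i\le b+1\},$$
$$T^1=\{0\}\cup\{i(2j+1)\theta:1\le i\le j+1\}\cup\{-i(2b+3)\theta':1\le i\le b\}.$$
Each of their points is the location of an agent of $D^*$.

**Lemma 6.3.**

(a) The optimal placements for $D^*$ are exactly $T^0$ and $T^1$.

(b) Multiply all negative locations by $1+\eta$, where $\eta\neq0$ is small. The unique optimum is then the correspondingly scaled $T^0$ if $\eta>0$, and the scaled $T^1$ if $\eta<0$.

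(c) If $S$ has at least $3j/2+2$ positive entries, then $\mathrm{SWDIFF}(D^*,S)\ge mtj/48$.

*Proof.* If $0\notin S$, moving the facility nearest to $0$ onto $0$ strictly lowers the cost, because a strict majority lives there. So consider a placement that contains $0$ and has $a$ positive entries.

Assign each positive agent to a nearest facility, breaking ties to the left. Each facility then serves a run of consecutive agents, possibly empty. Say the facility at $0$ serves $(s_0-1)/2$ positive agents, and the positive facilities serve $s_1,\dots,s_a$. Then $s_0+2\sum_{i\ge1}s_i=H$.

In units of $u$, the first run costs $(s_0^2-1)/8$. Run $i\ge1$ costs at least $\lfloor s_i^2/4\rfloor\ge(s_i^2-1)/4$. By Cauchy–Schwarz, the total is at least
$$g_H(a)=\frac18\Big(\frac{H^2}{2a+1}-(2a+1)\Big).$$
Equality holds exactly when every $s_i$ equals $H/(2a+1)$, this number is an odd integer, and each positive facility is at the middle of its run. For $a=j$ and $a=j+1$, this describes the positive parts of $T^0$ and $T^1$.

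The same argument applies on the negative side, and $g_G$ is strictly decreasing. So the placement costs at least
$$\Phi(a)=u\,g_H(a)+v\,g_G(k-1-a).$$
Direct calculation gives
$$u\,[g_H(j)-g_H(j+1)]=\frac{u(Ht+1)}4=\frac{mt}4=v\,[g_G(b)-g_G(b+1)].$$
Thus $\Phi(j)=\Phi(j+1)$. Since $\Phi$ is strictly convex, these are its only integer minimizers. The equality conditions give (a).

Replacing $v$ by $(1+\eta)v$ makes $\Phi(j)-\Phi(j+1)=-\eta mt/4$. For small $\eta$, all other integer values of $\Phi$ remain larger. This gives (b).

For (c), moving one facility to $0$ leaves $a\ge3j/2+1$ positive entries. Subtract from each of the two terms of $\Phi$ its linear interpolant through $j$ and $j+1$. The two interpolants sum to the constant $\Phi(j)$. By convexity, the second term's remainder is nonnegative at integers. Keeping only the first term's remainder gives
$$\Phi(a)-\Phi(j)\ \ge\ \frac{uHt}2\cdot\frac{(a-j)(a-j-1)}{2a+1}.$$
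The last fraction increases for $a\ge j+1$, and it is at least $j/12$ at $a=3j/2+1$. Since $uH\ge m/2$, (c) follows. ∎

Next we break the tie in both directions without leaving the natural families. Regard datasets and placements as sorted vectors.

**Lemma 6.4.** For every $\gamma>0$, there are neighbors $D^0,D^1\in\mathcal F$ such that, for $i=0,1$, the dataset $D^i$ is coordinatewise within $\gamma$ of $D^*$, and $\mathcal T(D^i)$ is coordinatewise within $\gamma$ of $T^i$.

*Proof.* The family $\mathcal{CTM}$ is a convex polytope in $\mathbb R^n$. Its interior $X$ is nonempty, as strictly monotone positive gaps show. Hence $X$ is dense in it.

A dataset in $X$ has distinct locations. Spread mass $1/(n-1)$ uniformly over each of its gaps, as in [1]. The resulting density is single-peaked at its median, and its distribution function is within $1/n$ of the dataset's. So $X\subseteq\mathcal F$.

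We may take $\gamma$ so small that no placement is within $\gamma$ of both $T^0$ and $T^1$. Say that $D$ has *type $i$* if $\mathcal T(D)$ is within $\gamma$ of $T^i$. By Fact 2.3 and Lemma 6.3(a), there is an open cube $U$ around $D^*$, of radius at most $\gamma$, in which every dataset has a type. By Lemma 6.3(b), Fact 2.3, and density of $X$, both types occur in $X\cap U$.

The set $X\cap U$ is open and convex. Any two of its points are therefore joined, within it, by a finite sequence of single-coordinate changes. Along such a sequence from type 0 to type 1, some step changes the type. The endpoints of that step are the required neighbors. ∎

*Proof of Theorem 6.1.* For given $j$ and small $\gamma$, take $D^0,D^1$ from Lemma 6.4 and let $S=\mathcal M(D^0)$. By (1), with probability at least $1-\frac1{20}-\frac14=0.7$, we have both $\mathrm{FAIR}(D^0,S)\le r$ and $\mathrm{FAIR}(D^1,S)\le r$.

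For each $z\in T^i$, some agent of $D^i$ is within $\gamma$ of $z$, and hence within $2\gamma$ of $\mathcal T(D^i)$. On the above event, therefore,
$$S\text{ $(r+3\gamma)$-covers }T^0\cup T^1.\tag{3}$$

Consider $0$, the positive points of $T^1$, and the negative points of $T^0$. These are $k+1$ points at pairwise distances at least $m/(4(k-1))$. If $r\le m/(8k)$ and $\gamma$ is small, (3) would require $k+1$ facilities. This proves the first claim.

Now suppose $m/(8k)<r\le m/104$, and choose $j=4\lfloor m/(104r)\rfloor$. Then $m/(52r)\le j\le m/(26r)$ and $4\le j<k/3$, so $j\le k-2$.

For $1\le i\le j$, the $i$th positive point of $T^0$ lies between the $i$th and $(i+1)$st positive points of $T^1$. Its distances from them are $2i\theta$ and $(2j+1-2i)\theta$. Take the positive points of $T^0$ with $j/4\le i\le3j/4$, together with all positive points of $T^1$. These $3j/2+2$ points are separated from each other and from $0$ by at least
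$$\frac{j\theta}2\ge\frac{jm}{8(j+1)^2}\ge\frac{2m}{25j}>2r.$$
For small $\gamma$, (3) forces $S$ to have at least $3j/2+2$ positive entries. By Lemma 6.3(c) and (2),
$$\mathrm{SWDIFF}(D^0,S)\ge\frac{mtj}{48}-2n\gamma\ge\frac{nm^2}{29952\,k^2r}-2n\gamma.$$
Taking $\gamma$ small completes the proof. ∎

With Proposition 5.3, this proves Theorem 3.1 for $d=1$.

### 6.2 Lower bounds over $\mathcal{RAD}_\lambda$

For $d\ge2$ we cannot write down the optimal placements. We instead show that an optimal placement is spread out, and then rotate it.

Scale $V$ to the unit ball and put $p=k^{-1-1/d}$. Let $K\ge3$ be a large constant and $s_0\le1/4$ a small one, both chosen below. Suppose for now that
$$s=Kr\in[2k^{-1/d},\,s_0].$$
Let the *core* be the concentric ball of radius $1/4$, and define
$$\mu=(1-w)\,\mathrm{Unif}(\text{core})+w\,\mathrm{Unif}(V),\qquad w=p/s^{d+1}\le1/2.$$
The density of $\mu$ is radially nonincreasing. Let $a(S)$ count the entries of $S$ with norm greater than $1/2$.

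**Lemma 6.5.** There are constants $c_1,C_1>0$ and $C_2\ge1$, depending only on $d$, such that:

(a) every placement satisfies $\mathrm{exc}_\mu(S)\ge p\,(c_1a(S)-C_1s^{-d})$;

(b) every placement with $\mathrm{exc}_\mu(S)\le p$ is a $C_2s$-cover of $V$.

*Proof.* Given at most $k$ facilities, a volume comparison gives a core point $y$ at distance at least $\ell=k^{-1/d}/8$ from all of them. The points within $\ell/3$ of $y$ have mass $\Omega(1/k)$. Each gains at least $\ell/3$ from a new facility at $y$. So one more facility can always lower $c_\mu$ by at least $c_1p$.

For (a), replace the $a(S)$ outer facilities by an $s$-cover of $V$ with $N(s)=O(s^{-d})$ points. No core point is harmed, because the removed facilities were farther than $1/4\ge s$ from it. The uniform component on $V$ now contributes at most $ws=ps^{-d}$. If $a(S)\ge N(s)$, add $a(S)-N(s)$ facilities one at a time as above. The result is a placement, so
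$$\mathrm{exc}_\mu(S)\ge c_1p\,(a(S)-N(s))-ps^{-d}.$$
This inequality is trivial if $a(S)<N(s)$.

For (b), suppose $\rho(x,S)=\Delta$. Adding a facility at $x$ lowers $c_\mu$ by $\Omega(w\Delta^{d+1})$. By Corollary 5.2, one of the $k+1$ facilities can then be deleted at cost $O(p)$. Since $\mathrm{exc}_\mu(S)\le p$, we get $w\Delta^{d+1}=O(p)$. Hence $\Delta=O(s)$. ∎

Put $q=\lfloor1/r\rfloor$. Let $\Gamma$ be the group of rotations of the first two coordinates by multiples of $2\pi/q$.

**Lemma 6.6.** If $n\ge Ck^{d+1}$ for a large enough $C=C(d,K)$, there is a $\Gamma$-invariant dataset $B$ of $n-1$ agents with $W_1(\mu_B,\mu)=O(n^{-1/d})$.

*Proof.* We order mass along a spanning tree, a device also used in [5]. Put $h=n^{-1/d}$, so that $h\le1/q$. Let $\Sigma$ be a sector of $V$ of angle $2\pi/q$. Its $h$-neighborhood has volume $O(1/q)$. A maximal $h$-separated set $Y\subseteq\Sigma$ therefore has $O(n/q)$ points.

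Since $\Sigma$ is connected, so is the graph joining points of $Y$ at distance at most $2h$. Traversing a spanning tree gives a walk through $Y$ of length $O(hn/q)$.

Move the conditional distribution of $\mu$ on $\Sigma$ to $Y$, at cost at most $h$. Order $Y$ by first visit. Cut the mass into $\lfloor(n-1)/q\rfloor$ consecutive equal portions, and move each portion to its first point. This costs at most the length of the walk divided by the number of portions, which is $O(h)$.

Place one agent for each portion and take all $q$ rotations. Put the remaining agents at the origin. There are fewer than $q$ of them, so they add $O(q/n)=O(h)$ to the distance. ∎

*Proof of the lower bounds in Theorem 3.1 for $d\ge2$.* Take $B$ from Lemma 6.6. For large $C$, every $B+z$ lies in $\mathcal{RAD}_\lambda$, and both $\mu_B$ and $\mu_{B+z}$ are within $p/2$ of $\mu$. Let $T$ be optimal for $B$. By (2) and Lemma 6.5(b), $T$ is a $C_2s$-cover of $V$. Choose $s_0\le1/(16C_2)$.

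In the $(d-1)$-dimensional disk $\{x:x_2=0,\ \|x-\frac34e_1\|\le\frac1{16}\}$, choose $J=\Omega(s^{1-d})$ points at pairwise distances at least $3C_2s$. Let $y^1,\dots,y^J$ be their nearest facilities in $T$. The map
$$\pi(x)=\Big(\sqrt{x_1^2+x_2^2},\,x_3,\dots,x_d\Big)$$
is 1-Lipschitz, $\Gamma$-invariant, and isometric on the disk. So the $\Gamma$-orbits of distinct $y^i$ are at least $C_2s>2r$ apart. The first coordinate of each $\pi(y^i)$ is at least $5/8$. So points of a single orbit are at least $\frac54\sin(\pi/q)\ge\frac5{2q}>2r$ apart.

Every rotation of $T$ by $\Gamma$ is optimal for $B$. Thus $Z(B)$ contains $qJ$ points of norm at least $5/8$, at pairwise distances greater than $2r$. Run an $r$-fair DP mechanism on $D=B+z_0$, for any $z_0\in Z(B)$, and call its output $S$. Since $r<1/8$, Lemma 4.2 gives
$$\mathbb E\,a(S)\ge\tfrac34qJ\ge c_2Ks^{-d},\tag{4}$$
where $c_2>0$ depends only on $d$.

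Choose $K$ so that $c_1c_2K\ge C_1+2$ and $c_2K>2^d$. Lemma 6.5(a) and (2) give
$$\mathbb E\,\mathrm{SWDIFF}(D,S)\ge np\,(2s^{-d}-1)\ge nps^{-d}=\Omega\big(nk^{-1-1/d}r^{-d}\big).$$

Finally, take $k$ large enough that $2k^{-1/d}\le s_0$. At $s=2k^{-1/d}$, inequality (4) says $\mathbb Ea(S)>k$, which is impossible. Hence no DP mechanism is $r$-fair for $r=2k^{-1/d}/K$, or for any smaller $r$. ∎

### 6.3 Lower bound for sampled data

*Proof of Theorem 3.3.* Scale $V$ to the unit ball, so that $r\le1/16$. Define $p$ and $a(S)$ as in Section 6.2. Let $Q$ be the concentric ball of radius $\sigma=c_0\min\{1,1/(np)\}$, where $c_0\le1/16$ is a small constant. Take
$$P=(1-1/n)\,\mathrm{Unif}(Q)+(1/n)\,\mathrm{Unif}(V).$$
The shell $A=\{x\in V:\|x\|\ge3/4\}$ has at least a quarter of the volume of $V$.

*Step 1: the optimum serves a lone agent in the shell.* Let $B$ consist of $n-1$ points of $Q$, let $z\in A$, and let $T=\mathcal T(B+z)$. Write $O_i$ for the optimal cost of $B$ with $i$ facilities. By projection, this cost is attained inside $Q$. Corollary 5.2 gives $O_{k-1}\le O_k+1/8$ when $c_0$ is small. Therefore
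$$\mathrm{cost}(B,T)+\rho(z,T)\le O_{k-1}\le O_k+1/8.$$
The facility $y\in T$ nearest to $z$ thus has norm at least $5/8$. If it were nearest to some agent of $B$, moving it to the origin would lower $\mathrm{cost}(B,T)$ by at least $1/2$, to below $O_k$. So $y$ serves only $z$, and optimality gives $y=z$.

*Step 2: the mechanism covers much of the shell.* With probability at least $\frac13\cdot\frac14$, exactly one agent is drawn from the second component of $P$, and that agent lies in $A$. Draw $B\sim\mathrm{Unif}(Q)^{n-1}$, $x\sim\mathrm{Unif}(Q)$, and $z\sim\mathrm{Unif}(A)$ independently. Step 1 and Lemma 4.1 give
$$\Pr[\rho(z,\mathcal M(B+z))>r]\le12/240=1/20.$$
Averaging the DP inequality gives $\Pr[\rho(z,\mathcal M(B+x))>r]\le1/4$. By Markov's inequality, with probability at least $1/2$, the output $S=\mathcal M(B+x)$ $r$-covers at least half of $A$. A volume comparison then gives $a(S)\ge r^{-d}/8\ge2$.

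*Step 3: those facilities are needed in $Q$.* Inscribe a cube in $Q$. Divide it into $J$ congruent subcubes, where $C'k\le J\le2^dC'k$ for a large constant $C'$. Their diameter is $\Delta=\Theta(\sigma k^{-1/d})$. Call a subcube *full* if it contains at least half its expected number of agents of $B+x$. That expectation is $\Theta(n/k)$.

For $n\ge Ck$, Chebyshev's inequality shows that each subcube is full with probability at least $7/8$. So with probability at least $3/4$, at least half of them are full. Assume this event.

A facility is within $2\Delta$ of only $O(1)$ subcubes. For large $C'$, any $k$ or fewer facilities therefore leave some full subcube at distance greater than $2\Delta$. A new facility in that subcube saves $\Omega(\Delta n/k)=\Omega(\sigma np)$.

Replace the $a(S)$ outer facilities by one at the origin, which harms nobody in $Q$. Then add $a(S)-1$ facilities as just described. This shows that
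$$\mathrm{SWDIFF}(B+x,S)=\Omega\big((a(S)-1)\,\sigma np\big).$$
The events of Steps 2 and 3 hold together with probability at least $1/4$. Under $P^n$, all agents come from the first component with probability at least $1/4$. Since $\sigma np=c_0\min\{1,np\}$, the theorem follows. ∎

## 7 An optimal mechanism for every population

### 7.1 Mechanism construction and upper bound

The mechanism estimates the population privately and covers every site that might be optimal.

Partition $V$ into $J$ cells of diameter at most $\eta$, each with a fixed representative. Add independent Laplace noise of scale $2/\epsilon$ to the cell counts, which is $\epsilon$-DP [2]. Round to the nearest nonnegative integer vector with sum $n$, in $\ell_1$ distance. Let $\hat\mu$ be the corresponding distribution on the representatives.

With probability at least $1-\beta_n$, every noise term has magnitude at most $(2/\epsilon)\ln(J/\beta_n)$. In that case,
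$$W_1(\hat\mu,\mu_D)\le\tau_n:=\eta+\frac{2mJ\ln(J/\beta_n)}{\epsilon n}.\tag{5}$$
Since $\ln(1/\beta_n)=o(n)$, we can let $\eta\to0$ slowly enough that $\tau_n\to0$.

**Definition 7.1 (Covering mechanism).** Let $\hat Z$ be the union of all placements $S$ with $\mathrm{exc}_{\hat\mu}(S)\le2\tau_n$. Among the placements that $r$-cover $\hat Z$, output one that minimizes $c_{\hat\mu}$. If there are none, output a fixed placement.

*Proof of Theorem 3.5(a).* The mechanism post-processes $\hat\mu$, so it is $\epsilon$-DP. Assume (5). By (2), $\mathcal T(D_n)\subseteq\hat Z$.

We have $W_1(\hat\mu,\mu)\le\tau_n+W_1(\mu_{D_n},\mu)\to0$. By Fact 2.3, for large $n$ every point of $\hat Z$ is within $r-r'$ of $Z(\mu)$. A placement $S^*$ attaining $\Pi(\mu,r')$ then $r$-covers $\hat Z$, so the mechanism's constraint is feasible.

The output $S$ thus $r$-covers $\mathcal T(D_n)$, and Lemma 4.1 gives $\mathrm{FAIR}\le r$. Also $\mathrm{exc}_{\hat\mu}(S)\le\mathrm{exc}_{\hat\mu}(S^*)$. Two applications of (2) give $\mathrm{exc}_{\mu_{D_n}}(S)\le\Pi(\mu,r')+o(1)$. ∎

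### 7.2 Information-theoretic lower bound

*Proof of Theorem 3.5(b).* Put $t=\lfloor\ln(1/\beta_n)/(2\epsilon)\rfloor$, so that $t=o(n)$ and $e_n/t\to0$. Choose a dataset $B_n$ of $n-t$ agents with $(n-t)W_1(\mu_{B_n},\mu)\le e_n$. For $z\in Z(\mu)$, let $D_n^z$ be $B_n$ together with $t$ agents at $z$. Then $D_n^z\to\mu$.

Some optimal placement for $\mu$ contains $z$. By (2), its cost on $B_n$ is within $2e_n$ of optimal. Comparing it with $\mathcal T(D_n^z)$ gives
$$t\,\rho(z,\mathcal T(D_n^z))\le2e_n.$$
Fairness to the agents at $z$ now implies, for large $n$,
$$\Pr\big[\rho(z,\mathcal M_n(D_n^z))>r+2e_n/t\big]\le\beta_n.$$

Fix $z_0\in Z(\mu)$ and let $S_n=\mathcal M_n(D_n^{z_0})$. The datasets $D_n^z$ and $D_n^{z_0}$ differ in at most $t$ agents. Group privacy gives
$$\Pr[\rho(z,S_n)>r+2e_n/t]\le e^{\epsilon t}\beta_n\le\sqrt{\beta_n}.$$

For fixed $\eta>0$, take a union bound over a finite subset of $Z(\mu)$ that $\eta$-covers it. With probability tending to one, $S_n$ $(r+2\eta)$-covers $Z(\mu)$. Thus $\Pi(\mu,r+2\eta)$ is finite, and by (2),
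$$\liminf_n\ \tfrac1n\,\mathbb E\,\mathrm{SWDIFF}(D_n^{z_0},S_n)\ge\Pi(\mu,r+2\eta).$$
As $\eta\to0$, any limit point of placements attaining the right side $r$-covers $Z(\mu)$. So $\Pi(\mu,r)$ is finite and at most the left side. ∎

### 7.3 When the tradeoff disappears

**Corollary 7.2.**

(a) Let $k=1$. In every compact space, $\Pi(\mu,r)<\infty$ implies $\Pi(\mu,2r)=0$. On an interval, $\Pi(\mu,r)$ is always $0$ or $\infty$.

(b) For any $k$, if $\mu$ has a unique optimal placement, then $\Pi(\mu,r)=0$ for all $r$. This includes every log-concave density on an interval.

*Proof.* If one point $r$-covers $Z(\mu)$, then any optimal point $2r$-covers it. On an interval, $Z(\mu)$ is the set of medians. Its midpoint is optimal and has the smallest covering radius. This proves (a).

In (b), the optimum covers itself. A log-concave density on the line has exactly one optimal $k$-point quantizer for absolute error, for every $k$ ([16]; see also [14, Theorem 5.1]). ∎

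## 8 Discussion

The compatibility of welfare and fairness found in [1] depends on having one facility. In that case, if any location covers the contested sites, an optimal location nearly does so too. With several facilities, the optimal placements can disagree about how to divide facilities among regions, and covering all their sites takes facilities away from heavily populated areas. Single-peakedness does not prevent this, and it improves the worst-case frontier by at most a constant factor. On the line, log-concavity does remove the cost that is linear in $n$.

Some questions remain. For sampled data, our lower bound matches the linear term of Theorem 3.1 only when $n=O(k^{1+1/d})$, and we have not determined the average-case frontier for larger $n$. In dimension two and above, Theorem 3.5 requires rapidly decaying failure probabilities, and we do not know whether every $\beta_n\to0$ would suffice. It would also be useful to find the lower-order costs when $\Pi(\mu,r)=0$, and the sharp dependence on $d$ in Theorem 3.1.
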